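# Sharp limits of penalization in optimal boundary control of irreversible viscous damage processes in 2D

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farshbaf-Shaker and Heinemann derived an optimality system for boundary control of a viscous damage model with penalized irreversibility. They asked which stationarity conditions remain when the penalization is removed. For smooth convex penalties we prove that the limit is weakly stationary. It also satisfies a sign condition, integrated up to the final time, for every spatial weight with $|\nabla\varphi|\le 2\varphi$. Two examples show that neither restriction can be dropped. In the first, local minimizers for a sequence of Moreau–Yosida approximations, or of sufficiently fine smoothings of them, converge to a control that is not C-stationary, although no control constraint is active there. The second uses global minimizers over a segment of loads and any family of smooth convex penalties with a uniform doubling bound. It shows that the constant $2$ is optimal and that the adjoint states admit no fractional time regularity uniformly in the penalty parameter.

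*AMS Subject classifications:* 49K20, 49J40, 35Q74, 74A45, 90C33.

*Keywords:* damage processes, irreversibility, penalization, C-stationarity, adjoint system.

## 1 Introduction

Damage in a solid does not heal, so phase-field models impose the constraint $\chi_t\le0$ on the damage variable. The constraint makes the state a nonsmooth function of the applied forces. A common remedy in optimal control is to penalize it, derive an optimality system and pass to the limit. We investigate how much information this procedure retains.

Let $\Omega\subset\mathbb R^2$ have boundary $\Gamma$ and outer normal $\nu$, and set $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. For $\beta\in(0,1)$ consider the following problem from [FH16].

**(CP$_\beta$)** *Minimize*
$$j_\beta(b)=\frac{\lambda_T}2\|\chi(T)-\chi_T\|_{L^2(\Omega)}^2+\frac{\lambda_\Sigma}2\|b\|_{L^2(\Sigma)}^2$$
*over $b\in\mathcal B_{adm}$, subject to $\zeta=\xi_\beta(\chi_t)$ and*
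$$
\begin{aligned}
&u_{tt}-\operatorname{div}\big(\mathbb C(\chi)\varepsilon(u)+\mathbb D\varepsilon(u_t)\big)=\ell&&\text{in }Q,\\
&\chi_t+\zeta-\Delta\chi_t-\Delta\chi+\tfrac12\mathbb C'(\chi)\varepsilon(u):\varepsilon(u)+f'(\chi)=0&&\text{in }Q,\\
&\big(\mathbb C(\chi)\varepsilon(u)+\mathbb D\varepsilon(u_t)\big)\nu=b,\qquad\nabla(\chi+\chi_t)\cdot\nu=0&&\text{on }\Sigma,\\
&u(0)=u^0,\quad u_t(0)=u^1,\quad\chi(0)=\chi^0&&\text{in }\Omega.
\end{aligned}\tag{1}
$$

Here $u$ is the displacement, $\varepsilon(u)$ its symmetric gradient and $b$ the surface force. In the irreversible problem **(CP$_0$)** the relation $\zeta=\xi_\beta(\chi_t)$ is replaced by
$$\chi_t\le0,\qquad\zeta\ge0,\qquad\zeta\chi_t=0.$$

The optimality system of [FH16] contains very weak adjoint states $(p,q)$ with $q\in L^2(0,T;H^1(\Omega))$. Its behavior as $\beta\downarrow0$ is the first open problem listed there. For $\beta>0$ the multiplier $\eta=\xi_\beta'(\chi_t)q$ satisfies $\eta q\ge0$ pointwise. C-stationarity requires this inequality to persist in the limit when tested with arbitrary nonnegative weights. We obtain three results.

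- **Theorem 3.1.** For smooth convex penalties, every limit of solutions of the optimality systems is weakly stationary. Moreover $\int_t^T\langle\eta,\varphi q\rangle\,ds\ge0$ for all $t$ and all weights $\varphi(x)$ with $|\nabla\varphi|\le2\varphi$.
- **Theorem 3.4.** The time integral cannot be removed. Along a sequence of Moreau–Yosida approximations, exact or finely smoothed, local minimizers can converge to a control whose *only* multiplier satisfies $\langle\eta(t),q(t)\rangle<0$ on an interval. The admissible set is given by the box and norm constraints of [FH16], which are inactive at the limit.
- **Theorem 3.5.** The constant $2$ cannot be increased, even for global minimizers and $C^\infty$ data. Here $\mathcal B_{adm}$ is a segment and the penalties satisfy a doubling condition. The adjoint states in this example have no subsequence converging in $L^1(Q)$. Thus the lack of time differentiability in the adjoint space of [FH16] is unavoidable in estimates that are uniform in $\beta$.

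For the elliptic obstacle problem, smoothing does lead to C-stationarity [SW13]. A sign condition also holds almost surely for random elliptic obstacle problems, despite merely weak convergence in the random parameter [Al26]. For evolution problems, regularization gives weak stationarity in plasticity [Wa16], and strong stationarity is known for viscous damage models under a density condition on the controls [Be23]. We know of no earlier example in a viscous damage model where C-stationarity is actually lost in the limit.

Our constructions use two known effects. The first is the capacitary term produced by small holes [CM97]. It was applied to complementarity sets in [HW18], and it acquires memory under dynamic boundary conditions [DGSZ19]. The second is convexification by oscillation, studied for normal cones in [MW18]. In our examples the domain and all data are independent of $\beta$. The damage rate of one fixed state has structure on infinitely many scales, and each penalty parameter detects one of them.

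**Structure of the paper.** Section 2 contains the assumptions and the results taken from [FH15, FH16]. Section 3 treats the limit passage and the two examples. Section 4 lists remaining questions.

## 2 Assumptions and preliminary results

We abbreviate $L^s(0,T;X)$ by $L^s(X)$, and similarly for Sobolev spaces. Put
$$
\begin{aligned}
\mathcal B&=L^2(H^{1/2}(\Gamma))\cap H^1(L^2(\Gamma)),&\mathcal X&=H^1(H^2),\\
\mathcal U&=H^1(H^2)\cap W^{1,\infty}(H^1)\cap H^2(L^2),&\dot{\mathcal U}&=H^1(H^1)\cap W^{1,\infty}(L^2)\cap H^2((H^1)^*).
\end{aligned}
$$
The weak Neumann operator $A=I-\Delta:H^1\to(H^1)^*$ is an isometry. We write $\|\cdot\|_*$ for the dual norm.

**Assumptions**

- **(A1)** $\Omega$ is a bounded smooth domain, $\lambda_T,\lambda_\Sigma>0$, $\ell\in L^2(Q)$, $\chi_T\in L^2$, $u^0,\chi^0\in H^2$, $u^1\in H^1$ and $\nabla\chi^0\cdot\nu=0$.
- **(A2)** $\mathbb C=c(\cdot)\mathbf C$ and $\mathbb D=\mu\mathbf C$, with $\mu>0$ and $\mathbf C$ symmetric and positive definite. The function $c\in C^3$ is bounded and nonnegative, and is the sum of a convex and a concave function with bounded Lipschitz derivatives. Further, $f\in C^2$ and $f''$ is bounded.
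- **(A3)** $\mathcal B_{adm}\subset\mathcal B$ is nonempty, closed, bounded and convex.
- **(A4)** Each $\xi_\beta$ is convex, Lipschitz and zero on $(-\infty,0]$. For $s>0$ we have $\xi_\beta(s)\uparrow\infty$ as $\beta\downarrow0$.

These hold throughout. Where indicated, we also assume:

- **(B)** Each $\xi_\beta$ is of class $C^2$ with bounded second derivative.

For a state $(u,\chi)$ define
$$\gamma=\mathbb C'(\chi)\varepsilon(u),\qquad V=\tfrac12\mathbb C''(\chi)\varepsilon(u):\varepsilon(u)+f''(\chi),\qquad g=\lambda_T(\chi(T)-\chi_T).$$
The adjoint equations and the variational inequality are
$$
\begin{gathered}
p_{tt}-\operatorname{div}\big(\mathbb C(\chi)\varepsilon(p)-\mathbb D\varepsilon(p_t)+\gamma q\big)=0,\qquad p(T)=p_t(T)=0,\\
\big(\mathbb C(\chi)\varepsilon(p)-\mathbb D\varepsilon(p_t)+\gamma q\big)\nu=0\quad\text{on }\Sigma,
\end{gathered}\tag{2}
$$
$$Aq+\eta=\Phi,\qquad\Phi(t):=g-\int_t^T\big(-\Delta q+Vq+\gamma:\varepsilon(p)\big)\,ds,\tag{3}$$
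$$\int_\Sigma(p+\lambda_\Sigma b)\cdot(\hat b-b)\ge0\qquad\text{for all }\hat b\in\mathcal B_{adm}.\tag{4}$$

**Theorem 2.1** ([FH15, Theorems 2.11–2.12, Corollaries 2.13–2.14] and the main theorem of [FH16]).

(i) *For $b\in\mathcal B$ and $\beta\in[0,1)$ the state system has a unique solution $(u,\chi,\zeta)\in\mathcal U\times\mathcal X\times L^2(Q)$. For $b$ in a bounded subset of $\mathcal B$, the solutions are bounded uniformly in $\beta$. On such a subset each $j_\beta$ is continuous with respect to the $L^2(\Sigma)$-norm.*

(ii) *Under* (B) *and for $\beta>0$, every minimizer of* (CP$_\beta$) *satisfies (2)–(4) with $\eta=\xi_\beta'(\chi_t)q$ and some $(p,q)\in\dot{\mathcal U}\times L^2(H^1)$.*

Equation (3) results from the very weak equation of [FH16] by writing the test function as the primitive of its time derivative. For given $q$, the very weak solution of (2) coincides with the energy solution by duality.

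**Lemma 2.2.** *For given $g\in(H^1)^*$ and $\eta\in L^2((H^1)^*)$, system (2)–(3) has a unique solution $(p,q)\in\dot{\mathcal U}\times L^2(H^1)$. The same holds if instead $\eta=aq$ with a given $0\le a\in L^\infty(Q)$. In that case*
$$\|p\|_{\dot{\mathcal U}}+\|q\|_{L^\infty(H^1)}+\|\eta\|_{L^\infty((H^1)^*)}\le C\|g\|_*.$$
*The constant is independent of $a$, and is uniform for bounded $T$, $\|\gamma\|_{L^\infty(L^4)}$ and $\|V\|_{L^\infty(L^2)}$.*

**Proof.** Testing (2) with $p_t$ and using the inequalities of Korn and Gronwall gives $\|p\|_{H^1(t,T;H^1)}\le C\|q\|_{L^2(t,T;H^1)}$. Hence
$$\|\Phi(t)-g\|_*\le C(T-t)^{1/2}\|q\|_{L^2(t,T;H^1)}.\tag{5}$$
The operator $(A+a(t))^{-1}:(H^1)^*\to H^1$ has norm at most $1$. Picard iteration in (3) and Gronwall's lemma prove the claims. $\square$

**Definition 2.3.** Let $b\in\mathcal B_{adm}$ have the irreversible state $(u,\chi,\zeta)$. A *multiplier* for $b$ is a solution $(p,q,\eta)\in\dot{\mathcal U}\times L^2(H^1)\times L^2((H^1)^*)$ of (2)–(4) such that
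$$q\zeta=0\ \text{ a.e. in }Q,\qquad\operatorname{supp}\eta(t)\subset\{x\in\overline\Omega:\chi_t(x,t)=0\}\ \text{ for a.e. }t.$$
The control is *weakly stationary* if it has a multiplier. It is *C-stationary* if some multiplier satisfies $\int_0^T\langle\eta,\varphi q\rangle\,dt\ge0$ for all nonnegative $\varphi\in C^\infty(\overline Q)$.

## 3 Analysis of the limit passage to (CP$_0$)

### 3.1 The limit optimality system

**Theorem 3.1.** *Assume* (B). *Let $\beta_k\to0$, and let $b_k\in\mathcal B_{adm}$ and $(p_k,q_k,\eta_k)$ satisfy the optimality system of* (CP$_{\beta_k}$). *Along a subsequence, $b_k\rightharpoonup b$ in $\mathcal B$ and $(p_k,q_k,\eta_k)$ converges weakly-star in the spaces of Lemma 2.2. Every such limit $(p,q,\eta)$ is a multiplier for $b$, and*
$$\int_t^T\langle\eta,\varphi q\rangle\,ds\ge0\qquad\text{for all }t\in[0,T]\tag{6}$$
*whenever $\varphi\in W^{1,\infty}(\Omega)$ and $|\nabla\varphi|\le2\varphi$. If in addition $q_k\to q$ in $L^1(Q)$, then (6) holds for every nonnegative $\varphi\in W^{1,\infty}(\Omega)$.*

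**Proof.** We pass to subsequences without relabeling.

*Step 1: the states.* By Theorem 2.1 and the damage equation, $A\partial_t\chi_k+\zeta_k$ is bounded in $H^1((H^1)^*)$. Subtract the equations at two times and use the monotonicity of $\xi_{\beta_k}$. This bounds $\partial_t\chi_k$ in $H^1(H^1)$, and then $\zeta_k$ in $H^1((H^1)^*)$. The Aubin–Lions lemma gives
$$\partial_t\chi_k\to\chi_t\ \text{ in }L^2(C(\overline\Omega)),\qquad\zeta_k\to\zeta\ \text{ in }L^2((H^1)^*),\qquad\varepsilon(u_k)\to\varepsilon(u)\ \text{ in }L^\infty(L^4).$$
Since $\zeta_k$ is bounded in $L^2(Q)$, (A4) forces $\chi_t\le0$. From $\zeta_k\ge0$ and $\zeta_k(\partial_t\chi_k)^-=0$ we get $\zeta\ge0$ and $\zeta\chi_t=0$. So the limit is the irreversible state of $b$.

*Step 2: complementarity.* We have $\gamma_k\to\gamma$ in $L^\infty(L^4)$, $V_k\to V$ in $L^\infty(L^2)$, and $b_k\to b$ in $L^2(\Sigma)$ by compact embedding. With Lemma 2.2 we can pass to the limit in (2)–(4).

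Let $\psi\in C^\infty(\overline\Omega)$. For a.e. $t$ such that $\chi_t(t)<0$ on $\operatorname{supp}\psi$, uniform convergence gives $\langle\eta_k(t),\psi\rangle=0$ for large $k$. Dominated convergence, applied to a suitable countable family of functions $\psi$, yields the support condition.

Convexity gives $\xi_\beta(s)\le s^+\xi_\beta'(s)$. Therefore
$$\Big(\int_Q|q_k|\zeta_k\Big)^2\le\int_Q\eta_kq_k\cdot\int_Q(\partial_t\chi_k)^+\zeta_k\to0.$$
Since $q_k\zeta_k\to q\zeta$ in distributions, $q\zeta=0$.

*Step 3: the sign condition.* Put $\hat q_k(t)=\int_t^Tq_k\,ds$. Testing (3) with $\varphi q_k$ gives
$$
\begin{aligned}
0\le\int_t^T\langle\eta_k,\varphi q_k\rangle
={}&\int_t^T\big\langle\Phi_k-\Delta\hat q_k-\nabla\varphi\cdot\nabla\hat q_k/\varphi,\ \varphi q_k\big\rangle-\frac12\int_\Omega\varphi|\nabla\hat q_k(t)|^2\\
&-\int_t^T\!\!\int_\Omega\big(\varphi|\nabla q_k|^2+q_k\nabla\varphi\cdot\nabla q_k+\varphi q_k^2\big),
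\end{aligned}
$$
where the term containing $1/\varphi$ stands for $-\int q_k\nabla\varphi\cdot\nabla\hat q_k$. The equality also holds for the limit functions.

Both $\Phi_k-\Delta\hat q_k$ and $\nabla\varphi\cdot\nabla\hat q_k$ are bounded in $W^{1,\infty}(L^{4/3})$, so they converge strongly in $L^2((H^1)^*)$. The first integral on the right therefore converges. If $|\nabla\varphi|\le2\varphi$, the other two integrals are nonnegative quadratic forms and hence weakly lower semicontinuous. This proves (6).

If $q_k\to q$ in $L^1(Q)$, then also in $L^2(Q)$. The mixed term $q_k\nabla\varphi\cdot\nabla q_k$ then passes to the limit for any Lipschitz $\varphi$. $\square$

### 3.2 Reference states and uniqueness of multipliers

From now on $\mathbf C=\mathbb D=\mathrm{Id}$, $\lambda_T=1$ and $T\le\frac12$. The function $c$ is smooth and positive with compactly supported derivative, and $f''$ is Lipschitz. The domain is a disc or an annulus centered at $0$.

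A *reference state* is a solution $(\bar u,\bar\chi)\in\mathcal U\times\mathcal X$ of (1) with $\zeta=0$, $\bar\chi_t\le0$ and $\varepsilon(\bar u)$ bounded. It is the state of its control $\bar b$ for every $\beta\ge0$. We build reference states from torsion fields. For a radial function $S$,
$$\bar u=x^\perp\int^{|x|}\sqrt2\,S(r,t)\,\frac{dr}r\quad\text{satisfies}\quad\varepsilon(\bar u)=SE,\qquad E=\frac{e_r\otimes e_\theta+e_\theta\otimes e_r}{\sqrt2}.\tag{7}$$
We then read off $\ell$, $\bar b$ and the initial values from (1). Only the damage equation and its boundary condition need to be checked.

Let $(u,\chi,\zeta)$ be the penalized state of $b=\bar b+h$, and put $y=u-\bar u$ and $z=\chi-\bar\chi$. With $\gamma$ and $V$ taken at the reference state,
$$
\begin{aligned}
&y_{tt}-\operatorname{div}\big(c(\bar\chi)\varepsilon(y)+\varepsilon(y_t)+\gamma z+R_1\big)=0\quad\text{with traction }h,\\
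&Az_t+\zeta-\Delta z+Vz+\gamma:\varepsilon(y)+R_2=0.
\end{aligned}\tag{8}
$$
The initial values vanish. Taylor's formula gives $|R_1|\le C|z|(|z|+|\varepsilon(y)|)$ and $|R_2|\le C(z^2+|\varepsilon(y)|^2)$. We write $\|h\|=\|h\|_{L^2(\Sigma)}$.

**Lemma 3.2 (Expansion of the cost).** *There is $\rho_0>0$ such that, for all $\beta\in(0,1)$ and all $b\in\mathcal B_{adm}$ with $\|h\|\le\rho_0$,*
$$\|y\|_{H^1(H^1)}+\|z_t\|_{L^\infty(H^1)}+\|\zeta\|_{L^\infty(L^1)}\le C\|h\|.\tag{9}$$
*Here $C$ depends only on $\Omega$, $c$, $\|f''\|_\infty$ and $\|\varepsilon(\bar u)\|_\infty$. If $(p,q,\eta)$ solves (2)–(3) at the reference state, then*
$$j_\beta(b)-j_\beta(\bar b)\ge\int_\Sigma(p+\lambda_\Sigma\bar b)\cdot h+\int_0^T\langle\eta,z_t\rangle-\int_Q\big(\zeta q+R_1:\varepsilon(p)+R_2q\big)+\frac{\lambda_\Sigma}2\|h\|^2.\tag{10}$$

**Proof.** The difference of the stresses is $c(\chi)\varepsilon(y)+\varepsilon(y_t)+(c(\chi)-c(\bar\chi))\varepsilon(\bar u)$. Test the two difference equations with $y_t$ and $z_t$, and use $\zeta z_t\ge0$. This gives
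$$\|y\|_{H^1(0,t;H^1)}\le C\big(\|h\|+\|z\|_{L^2(0,t;L^2)}\big),$$
$$\|z_t\|_{H^1}\le C\big(\|z\|_{H^1}+(1+\|\varepsilon(y)\|_{L^4})\|\varepsilon(y)\|_{L^2}\big).$$
Gronwall's lemma bounds $y$ and $z_t$ as in (9), at first with a constant depending on the uniform bound of Theorem 2.1. By interpolation with that bound, $\|\varepsilon(y)\|_{L^\infty(L^4)}\le1$ for small $\|h\|$. Repeating the argument gives the stated dependence of $C$. Testing with $1$ bounds $\zeta$.

Next, test (8) with $(p,q)$ and (2)–(3) with $(y,z_t)$. The result is
$$\langle g,z(T)\rangle=\int_\Sigma p\cdot h+\int_0^T\langle\eta,z_t\rangle-\int_Q\big(\zeta q+R_1:\varepsilon(p)+R_2q\big).\tag{11}$$
Expanding the squares in $j_\beta$ proves (10). $\square$

**Lemma 3.3 (Uniqueness).** *Let $Z\subset\Omega$ be one concentric circle if $\Omega$ is a disc, and two if $\Omega$ is an annulus. Suppose that $c(\bar\chi),\gamma\in W^{1,\infty}(Q)$ and $V\in L^\infty(Q)$ are rotation invariant, and that $\inf_\Sigma|\gamma\nu|>0$. If $(p,q,\eta)$ solves (2)–(3) with $g=0$, $p|_\Sigma=0$ and $\operatorname{supp}\eta(t)\subset Z$, then $(p,q,\eta)=0$.*

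**Proof.** The system commutes with rotations, so we may project onto one angular Fourier mode $n$.

The functions $w=w(r)e^{in\theta}\in H^1$ with $\operatorname{supp}Aw\subset Z$ are determined by their values on $Z$. They form a finite-dimensional space. If such a $w$ vanishes on $\Gamma$, it has zero Cauchy data there. It then vanishes up to the adjacent circles, hence on $Z$, hence everywhere. Applying this to $w=A^{-1}\eta$ gives
$$\|q(t)\|_{H^1}\le C_n\big(\|q(t)\|_{L^2(\Gamma)}+\|\Phi(t)\|_*\big).\tag{12}$$

The function $p_t$ solves the backward parabolic system
$$\partial_tp_t+\operatorname{div}\varepsilon(p_t)=\operatorname{div}\big(c(\bar\chi)\varepsilon(p)+\gamma q\big)$$
with zero Dirichlet and final data. Maximal $L^2$-regularity, with a Picard iteration for the term containing $p$, gives
$$\|p_t\|_{L^2(t,T;H^2)}+\|p_t\|_{L^\infty(t,T;H^1)}\le C\|q\|_{L^2(t,T;H^1)}.$$
The boundary condition in (2) now reads $q\gamma\nu=(\varepsilon(p_t)-c(\bar\chi)\varepsilon(p))\nu$ in the sense of traces. From $\|w\|_{L^2(\Gamma)}^2\le C\|w\|_{L^2}\|w\|_{H^1}$ we obtain
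$$\|q\|_{L^2(t,T;L^2(\Gamma))}\le C(T-t)^{1/4}\|q\|_{L^2(t,T;H^1)}.$$
Together with (5) and (12), this shows that the solution vanishes on a final interval. Its length depends only on $n$ and the bounds for the coefficients, so finitely many repetitions cover $[0,T]$. $\square$

### 3.3 A limit of local minimizers that is not C-stationary

We consider penalties satisfying
$$(s-\beta^{15})^+\le\beta\,\xi_\beta(s)\le s^+.\tag{13}$$
This includes the Moreau–Yosida approximation $s^+/\beta$. It also includes its mollifications with a kernel rescaled to $[0,\beta^{15}]$, which satisfy (B). The exponent is not optimized.

**Theorem 3.4.** *There are data on a disc satisfying* (A1)–(A3) *with*
$$\mathcal B_{adm}=\{b\in\mathcal B:\ -1\le b\le1\text{ componentwise},\ \|b\|_{\mathcal B}\le1\},$$
*a control $\bar b$ with $\|\bar b\|_\infty+\|\bar b\|_{\mathcal B}<1$, and a sequence $\beta_k\to0$ with the following properties.*

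(i) *For every family satisfying* (A4) *and (13), and all large $k$, problem* (CP$_{\beta_k}$) *has an $L^2(\Sigma)$-local minimizer $b_k$, and $b_k\to\bar b$ in $L^2(\Sigma)$.*

(ii) *The control $\bar b$ has exactly one multiplier, and $\langle\eta(t),q(t)\rangle<0$ for all small $t$. In particular, $\bar b$ is not C-stationary.*

The damage rate will vanish on a circle, but the penalty $\xi_{\beta_k}$ will act effectively only on many small discs along it. The value of the adjoint state on these discs differs from its macroscopic value by a memory term. The sign condition can then hold on the discs and fail on the circle.

**Proof.**

*Step 1: the reference state.* Let $\Omega=B_5(0)$ and $Z=\{|x|=1\}$, and let $\sigma$ be the uniform probability measure on $Z$. For $k\ge5$ put
$$N_k=5^k,\qquad\delta_k=e^{-N_k/100},\qquad\beta_k=\delta_k^3,$$
so that $\delta_{k+1}=\delta_k^5$. Let $K_k$ be the union of the ring $\{||x|-1|\le\delta_k^4\}$ and the discs of radius $\delta_k$ around the $N_k$-th roots of unity.

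Choose smooth functions $0\le\phi_k\le1$ that vanish on $K_k$, equal $1$ outside its $\delta_k^4$-neighborhood, and satisfy $\|\phi_k\|_{C^2}\le C\delta_k^{-8}$. Let $0\le v_*\le1$ be smooth and radial, zero on $B_4$ and equal to $1$ near $\Gamma$. Set
$$v=\sum_{k\ge5}\delta_k^9\phi_k+\Big(1-\sum_{k\ge5}\delta_k^9\Big)v_*,\qquad\bar\chi=e^{-t}v.$$
Then $v\in C^2(\overline\Omega)$ vanishes exactly on $Z$, is radial outside $B_2$, and is less than $\frac14$ on $B_4$. The sets $K_k$ decrease, so $v\le2\delta_k^{45}$ on $K_k$.

Choose $c$ with $\operatorname{supp}c'\subset(\frac14,2)$ and $c(s)=s$ on $[\frac12,1]$. Choose $S_0\in C_c^\infty(\frac14,2)$ with $S_0(s)=e^s$ on $[\frac12,1]$. For a function $\vartheta\in C^{1,1}[0,2]$ to be determined, put
$$S=(1+\vartheta)S_0,\qquad f'(s)=s-\tfrac12c'(s)S(s)^2,$$
and define $\bar u$ by (7) with the radial function $S(\bar\chi)$. Since $\bar\chi_t+\bar\chi=0$, this is a reference state. Its coefficients
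$$\gamma=(c'S)(\bar\chi)E,\qquad V=1-(c'SS')(\bar\chi)$$
and $c(\bar\chi)$ are rotation invariant. On $B_4$ we have $\gamma=0$ and $V=1$. The control is
$$\bar b=-\tfrac1{\sqrt2}\,se^s\vartheta'(s)\,e_\theta,\qquad s=e^{-t}.\tag{14}$$

*Step 2: an adjoint state with the wrong sign.* In this step $\vartheta=0$. For radial $q$ write $q_Z(t)$ for its value on $Z$.

Take a smooth radial $\psi_1\ge0$, $\psi_1\ne0$, compactly supported in the part of $\Omega$ where $v=1$. Let $(p^0,q^0)$ solve (2)–(3) with $g=A\psi_1$ and $\eta=0$. Differentiating (3) gives
$$\frac d{dt}\big(e^{-t}q^0_Z\big)=e^{-t}\int_\Omega\big((V-1)q^0+\gamma:\varepsilon(p^0)\big)A^{-1}\sigma\,dx.$$
Here $q^0=\psi_1+O(T)$ and $p^0=O(T)$ in $L^\infty(H^1)$. Moreover $A^{-1}\sigma>0$, and $V-1\le-1$ on $\operatorname{supp}\psi_1$. We fix $T$ so small that this derivative is negative on $[0,T]$.

For radial $\psi_0\in C_c^\infty(B_4)$ with $\psi_0=1$ on $Z$, the triple $(0,e^t\psi_0,0)$ solves (2)–(3) with $g=e^TA\psi_0$. Adding a multiple of it, we arrange that $q_Z^0(0)=0$ and $q_Z^0<0$ on $(0,T]$.

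Define
$$\lambda(t)=t+t_0,\qquad\tilde\lambda(t)=\lambda(t)-\int_t^Te^{t-s}\lambda(s)\,ds,\qquad\alpha=\frac1{200\pi},$$
with $t_0>0$ so small that $\tilde\lambda(0)<0$. Let $(p^1,q^1)$ solve (2)–(3) with $\eta=-\lambda\sigma$, where $g$ is the multiple of $A\psi_0$ for which $q_Z^1(0)=-\alpha\tilde\lambda(0)/2$. Then $q_Z^1+\alpha\tilde\lambda<0$ near $t=0$. For large $M$, the solution $q=q^1+Mq^0$ therefore satisfies
$$q_Z(0)>0,\qquad q_Z+\alpha\tilde\lambda<0\quad\text{on }[0,T].\tag{15}$$
We keep its smooth datum $g$ and set $\chi_T=\bar\chi(T)-g$.

*Step 3: the condition on $\Sigma$.* Keep $T$, $g$ and $\eta=-\lambda\sigma$ fixed, and solve (2)–(3) for $\vartheta$ in the unit ball of $C^1[0,2]$. The solution depends continuously on $\vartheta$ in $H^1(H^1)\times C([0,T];H^1)$. By uniqueness, $q$ is radial and $p=P(r,t)e_\theta$. The following bounds are uniform in $\vartheta$.

- By (3), $q$ is bounded in $W^{1,\infty}(H^1)$.
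- The function $w=A^{-1}\Phi$ solves $w_t=w+\lambda A^{-1}\sigma+A^{-1}((V-1)q+\gamma:\varepsilon(p))$. Hence $q=w+\lambda A^{-1}\sigma$ is bounded in $C(\overline Q)$.
- Test a Galerkin approximation of (2) with $p_{tt}$ and integrate by parts in time. Since $\gamma q$ is bounded in $H^1(L^2)$, this bounds $p_{tt}$ in $L^2(Q)$ and $p_t$ in $L^\infty(H^1)$. Thus $P(5,\cdot)$ is uniformly Lipschitz.
- The stress in (2) equals $\varsigma E$ with $r^2\varsigma=\sqrt2\int_0^rs^2P_{tt}\,ds$. So $|\varsigma|\le C\|p_{tt}(t)\|_{L^2}$. Solving the stress relation for $\varepsilon(p)$ as an ordinary differential equation in $t$ bounds $\varepsilon(p)$ in $L^\infty(Q)$.

Define $\tilde\vartheta$ by $\tilde\vartheta(0)=0$ and
$$\tilde\vartheta'(s)=\frac{\sqrt2\,P(5,-\log s)}{\lambda_\Sigma\,se^s}\qquad\text{on }[e^{-T},1],$$
with $\tilde\vartheta'$ extended continuously by constants. Then $\|\tilde\vartheta\|_{C^{1,1}}\le C/\lambda_\Sigma$. For large $\lambda_\Sigma$, Schauder's theorem gives a fixed point of $\vartheta\mapsto\tilde\vartheta$. With this $\vartheta$, (14) yields
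$$p+\lambda_\Sigma\bar b=0\quad\text{on }\Sigma.\tag{16}$$

For large $\lambda_\Sigma$, the inequalities (15) persist and $\|\bar b\|_\infty+\|\bar b\|_{\mathcal B}<1$. Thus $(p,q,\eta)$ is a multiplier, and $\langle\eta,q\rangle=-\lambda q_Z<0$ near $t=0$. Since the constraints are inactive, every multiplier satisfies (16). Lemma 3.3 gives uniqueness, which proves (ii).

*Step 4: a measure on the small discs.* We drop the index $k$. Let $x_j$ be the $N$-th roots of unity, and put
$$D=\bigcup_jB_{2\delta}(x_j),\qquad W=\{||x|-1|\le2\delta^4\}.$$
Let $\sigma_N$ have constant density on $\bigcup_jB_\delta(x_j)$. By the mean value property we can normalize it so that $\langle\sigma_N,H\rangle=N^{-1}\sum_jH(x_j)$ whenever $(1-\Delta)H=0$ in $B_4$. Its mass is $1+O(\delta^2)$. We claim that
$$0\le A^{-1}\sigma_N\le C,\qquad e_N:=A^{-1}(\sigma_N-\sigma)=\alpha+o(1)\ \text{ uniformly on }D.\tag{17}$$

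Near $Z$, the Green function of $A$ is $-\frac1{2\pi}\log|x-x'|$ plus a continuous function. The continuous part contributes $o(1)$ to $e_N$ because $\sigma_N\rightharpoonup\sigma$. The logarithmic potential of $\sigma$ is $o(1)$ on $D$. For $x\in B_{2\delta}(x_j)$ we have $\prod_{l\ne j}|x-x_l|=N(1+o(1))$. So the logarithmic potential of $\sigma_N$ at $x$ is
$$-\frac{\log\delta+\log N+O(1)}{2\pi N}=\alpha+o(1).$$
The maximum principle gives the bound outside $D$, and (17) follows.

Next, if $(1-\Delta)H=0$ in $B_4$, then
$$
\begin{aligned}
|\langle\sigma_N-\sigma,H\rangle|&\le C2^{-N/2}\|H\|_\infty,\\
\max_{|x|\le1+\delta}|H|&\le CN\langle\sigma_N,|H|\rangle+C2^{-N/2}\|H\|_\infty.
\end{aligned}\tag{18}
$$
To see this, expand $H=\sum_na_ne^{in\theta}I_{|n|}(r)/I_{|n|}(1)$ in modified Bessel functions. Their power series give $|a_n|\le3^{-|n|}\|H\|_\infty$, and $I_{|n|}(r)/I_{|n|}(1)\le C(1+\delta)^{|n|}$ for $r\le1+\delta$. Both estimates follow from
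$$\sum_{l\in\mathbb Z}a_{n+lN}=\frac1N\sum_jH(x_j)x_j^{-n}\quad(|n|<N/2),\qquad\frac1N\sum_j|H(x_j)|\le\langle\sigma_N,|H|\rangle.$$

*Step 5: an energy barrier.* Let $\beta=\delta^3$, and let $b\in\mathcal B_{adm}$ satisfy $\|b-\bar b\|=\rho:=\delta^{22}$. Note that $2^{-N/2}\le\rho$. For large $k$, Lemma 3.2 applies and bounds $R_1$ and $R_2$ by $C\rho^2$ in $L^1(Q)$. Put
$$m=\int_Q\zeta,\qquad X=\int_0^T\langle\sigma_N,|z_t|\rangle\,dt,\qquad(\mathcal Mw)(t)=w(t)-\int_0^te^{s-t}w(s)\,ds.$$
Then $z_t=\mathcal M(z_t+z)$ and $\mathcal M^*\lambda=\tilde\lambda$. By (8),
$$z_t=-A^{-1}\mathcal M(\zeta+R_2)-H,\qquad H=A^{-1}\mathcal M\big((V-1)z+\gamma:\varepsilon(y)\big).\tag{19}$$
Here $\|H\|_\infty\le C\rho$ and $(1-\Delta)H=0$ in $B_4$. From (17)–(19) we obtain
$$\int_0^T\lambda\langle\sigma_N-\sigma,z_t\rangle\,dt=-\int_Q\zeta\tilde\lambda e_N+O(\rho^2).$$
Insert this, (16) and the bounds of Step 3 into (10):
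$$j_\beta(b)-j_\beta(\bar b)\ge-\int_Q\zeta(q+\tilde\lambda e_N)-\int_0^T\lambda\langle\sigma_N,z_t\rangle\,dt+\Big(\frac{\lambda_\Sigma}2-C_0\Big)\rho^2.\tag{20}$$
By Lemma 3.2 and Step 3, $C_0$ is independent of $k$ and of large $\lambda_\Sigma$. We now fix $\lambda_\Sigma\ge2C_0+2$.

By (15) and (17), $q+\tilde\lambda e_N$ is uniformly bounded, and it is at most $-c_0<0$ on $D$ for large $k$. Three estimates remain.

(a) Outside $D\cup W$ we have $\bar\chi_t\le-\delta^9/2$. There (13) gives $\zeta\le\delta^{-3}(z_t-\delta^9/2)^+\le4\delta^{-21}|z_t|^3$. By (9), the integral of $\zeta$ over this region is at most $C\delta\rho^2$.

(b) By (17) and (19), $\int_0^T\langle\sigma_N,|H|\rangle\le X+C(m+\rho^2)$. Also $A^{-1}1_W\le C\delta^4$, since the circles forming $W$ have uniformly bounded potentials. With (18) and (19) this gives
$$\int_0^T\!\!\int_W\zeta\le\delta^{-3}\int_0^T\!\!\int_W|z_t|\le C\delta N(X+m+\rho^2).$$

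(c) On the discs $B_\delta(x_j)$, (13) gives $z_t^+\le\delta^3\zeta+3\delta^{45}$. The density of $\sigma_N$ is at most $C\delta^{-2}$. Since $-z_t=|z_t|-2z_t^+$,
$$-\int_0^T\lambda\langle\sigma_N,z_t\rangle\,dt\ge t_0X-C\delta(m+\rho^2).$$

Combining (a)–(c) with (20) yields
$$j_\beta(b)-j_\beta(\bar b)\ge c_0m+t_0X+\rho^2-C\delta N(m+X+\rho^2),$$
which is positive for large $k$.

The set $\mathcal B_{adm}\cap\{\|b-\bar b\|\le\rho\}$ is compact in $L^2(\Sigma)$, so $j_\beta$ attains its minimum there at some $b_k$. The barrier forces $\|b_k-\bar b\|<\rho$. Hence $b_k$ is a local minimizer, and (i) follows. $\square$

### 3.4 Sharpness of the weights and of the adjoint space

We now assume that, for some $K$ independent of $\beta$,
$$\xi_\beta(2s)\le K\xi_\beta(s)\qquad\text{for all }s\ge0.\tag{21}$$
Examples are $\xi(s)/\beta$ and $\xi(s/\beta)$, where $\xi$ is convex and $C^2$, equals $(s^+)^3$ near $0$ and is affine for large $s$.

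**Theorem 3.5.** *Let $(\xi_\beta)$ satisfy* (A4), (B) *and (21), and let $\kappa>2$. There are $C^\infty$ data on an annulus, a segment $\mathcal B_{adm}=\{\bar b+\tau h:0\le\tau\le\tau_0\}$ and a sequence $\beta_k\to0$ such that the following holds for any global minimizers $b_k$ of* (CP$_{\beta_k}$).

(i) *$b_k\to\bar b$, and $\bar b$ is the unique global minimizer of* (CP$_0$).

(ii) *Every weak-star accumulation point of $(q_k,\eta_k)$ satisfies $\int_0^T\langle\eta,e^{\kappa|x|}q\rangle\,dt<0$.*

(iii) *No subsequence of $(q_k)$ converges in $L^1(Q)$. For all $s>0$ and $n\in\mathbb N$, the norms $\|q_k\|_{W^{s,1}(0,T;H^{-n}(\Omega))}$ tend to infinity.*

Here the damage rate will vanish on two circles, and the penalty will act on them in rapid alternation.

**Proof.**

*Step 1: geometry.* Let $\lambda_\Sigma=1$, $d>4$, $\Omega=\{d<|x|<4d\}$ and $\varphi=e^{\kappa|x|}$. Let $Z=Z_1\cup Z_2$ consist of the circles of radii $2d$ and $3d$, with uniform probability measures $\sigma_1,\sigma_2$. Write $\varphi_i=\varphi|_{Z_i}$. The matrix $G_{ij}=\langle\sigma_i,A^{-1}\sigma_j\rangle$ is positive definite and has positive entries.

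Away from $Z_i$, the logarithmic radial derivative $a$ of $A^{-1}\sigma_i$ solves $a'=1-a/r-a^2$, and it vanishes on $\Gamma$. Comparison with constants gives $a\le1$ on the inner side of $Z_i$ and $a\ge-1-1/d$ on the outer side. Hence $G_{12}\ge e^{-d}G_{22}$ and $G_{12}\ge e^{-d-1}G_{11}$. Define
$$\lambda_i^*=(\varphi_iG_{ii})^{-1/2},\qquad\Psi_i=2G_{ii}\lambda_i^*,\qquad F=(G_{11},G_{12}).$$
Then $\Psi_1\ge2G_{12}\lambda_2^*$, and
$$\Pi:=\sum_i\varphi_i\lambda_i^*\big(\Psi_i-(G\lambda^*)_i\big)=2-\frac{2\cosh(\kappa d/2)\,G_{12}}{\sqrt{G_{11}G_{22}}}\le2-e^{(\kappa/2-1)d-1/2}.$$
Since $\kappa>2$, we can fix $d$ with $\Pi<0$. Choose a radial $\Psi\in C_c^\infty(\Omega)$ with $\Psi|_{Z_i}=\Psi_i$.

*Step 2: the reference state.* Put $I_k^i=\{t\in[0,1]:(-1)^i\sin kt\ge1/k\}$ for $i=1,2$. The indicator functions of these sets converge weakly-star to $\frac12$. Starting from $l_1=1$, make the following choices inductively.

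1. Set $M_k=k/l_k$, $C_k=K^{\lceil\log_2(2k^2)\rceil}M_k$ and $l_{k+1}=\min\{l_k/2,1/(kC_k)\}$.
2. Choose a smooth function $0\le\phi_k(x,t)\le1$, radial in $x$, as follows, where $\{i,j\}=\{1,2\}$:
   - $\phi_k=0$ if $\operatorname{dist}(x,Z)\le l_{k+1}$, or if $t\in I_k^i$ and $\operatorname{dist}(x,Z_i)\le l_k$;
   - $\phi_k=1$ if $\operatorname{dist}(x,Z)\ge2l_k$, or if $t\in I_k^i$, $\operatorname{dist}(x,Z_i)\ge2l_k$ and $\operatorname{dist}(x,Z_j)\ge2l_{k+1}$.
3. Choose $\theta_k>0$ with $\theta_k\|\phi_k\|_{C^{k+2}}\le2^{-k}/100$ and $\theta_k\le2^{-k}s_n$ for all $n<k$.
4. Choose $\beta_k<1/k$ and $0<s_k<\theta_k/k^2$ with $\xi_{\beta_k}(s_k)=M_ks_k$.

The last choice is possible by (A4), $\xi_\beta'(0)=0$ and the intermediate value theorem. Convexity and (21) give
$$\xi_{\beta_k}(s)\ge M_k(s-s_k)\ \text{ for all }s,\qquad\xi_{\beta_k}'(s)\le C_k\ \text{ for }s\le k^2s_k.\tag{22}$$

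The function $v=\sum_k\theta_k\phi_k$ is smooth, constant near $\Gamma$, and zero exactly on $Z$. Moreover,
$$v\le s_k\qquad\text{if }t\in I_k^i\text{ and }\operatorname{dist}(x,Z_i)\le l_k.\tag{23}$$
Take $c(s)=2+s$ on $[-1,1]$ and $f(s)=-s/2$, and set
$$\bar\chi=-\int_0^tv\,ds,\qquad S=\big(1+2(v-\Delta v+\Delta\bar\chi)\big)^{1/2}.$$
With (7) this defines a smooth reference state to which Lemma 3.3 applies. Near $\Gamma$ the function $S$ is a positive constant, so $\bar b$ vanishes nowhere. Put $\chi_T=\bar\chi(T)+A\Psi$, so that $g=-A\Psi$.

The time $T$ will be small. Below, $C$ and the constants in $O(\cdot)$ are independent of $T$, $h$ and $k$, while $C_h$ may depend on $T$ and $h$. On the annulus, radial $H^1$-functions are bounded and $\frac12$-Hölder continuous.

*Step 3: the admissible set.* Let $(p^0,q^0)$ solve (2)–(3) with $\eta=0$. By (5), $q^0=-\Psi+O(T)$ uniformly in $Q$.

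For rotation invariant $h\in L^2(\Sigma)$, solve (8) with $\zeta=R_1=R_2=0$ and put $\mathcal Kh=(z_t|_{Z_1},z_t|_{Z_2})$. For $\omega\in L^2(0,T;\mathbb R^2)$, let $p^\omega$ be the adjoint state with $g=0$ and $\eta=-\sum_i\omega_i\sigma_i$. The computation leading to (11) gives
$$\int_\Sigma p^\omega\cdot h=\int_0^T\omega\cdot\mathcal Kh\,dt.\tag{24}$$

The map $h\mapsto\big(\mathcal Kh,\int_\Sigma(p^0+\bar b)\cdot h\big)$ has dense range in $L^2(0,T;\mathbb R^2)\times\mathbb R$. Indeed, if $(\omega,a)$ annihilates the range, then $p^\omega+a(p^0+\bar b)=0$ on $\Sigma$. Evaluating at $t=T$ gives $a=0$, and Lemma 3.3 gives $\omega=0$. We may therefore choose a smooth invariant $h$ with
$$\|\mathcal Kh-F\|_{L^1(0,T)}\le T^2,\qquad\Big|\int_\Sigma(p^0+\bar b)\cdot h+(T-T^{3/2})\,\lambda^*\!\cdot F\Big|\le T^2.\tag{25}$$
By uniqueness, all states and adjoint states of the controls $\bar b+\tau h$ are rotation invariant.

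*Step 4: location of the minimizers.* Consider $b=\bar b+\tau h$ and $\beta=\beta_k$. In this step $o(1)$ refers to $k\to\infty$ and $\tau\to0$ subject to $\tau\ge ks_k$, and is uniform in $t$.

By (9), $z_t(t)$ has $C^{0,1/2}$-norm at most $C_h\tau$. Hence $\zeta$ is supported in $\{v\le C_h\tau\}$, which shrinks to $Z$. Put
$$m_i(t)=\frac1\tau\int_{\operatorname{dist}(x,Z_i)<1}\zeta\,dx\in[0,C_h],\qquad w_i(t)=\frac1\tau z_t|_{Z_i}.$$

Subtract from (8) the linear system that defines $\tau\mathcal Kh$. In the radial setting, $\|R_1\|_{L^2}+\|R_2\|_*\le C_h\tau^2$ and $\|\zeta\|_*\le C\tau|m|$. The energy estimate and Gronwall's lemma bound the $H^1$-norms of both differences at time $t$ by $C\tau\int_0^t|m|+C_h\tau^2$. Applying $A^{-1}$ to the damage equation and evaluating on $Z$ gives
$$w=F-Gm+e,\qquad|e(t)|\le|\mathcal Kh(t)-F|+C\int_0^t|m|\,ds+o(1).\tag{26}$$
We also have the following two implications.

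(a) If $m_j(t)>0$, then $w_j(t)\ge-o(1)$. Indeed, $z_t>0$ at some point at distance $o(1)$ from $Z_j$.

(b) If $t\in I_k^i$, then $w_i(t)\le o(1)$. Indeed, by (22) and (23) the mean of $z_t$ over the $l_k$-neighborhood of $Z_i$ is at most $2s_k+C_h\tau/(M_kl_k)=o(\tau)$.

By (a) and (26), $|m|\le C(1+|e|)$. Gronwall's lemma and (25) then give
$$\int_0^T|m|\le CT,\qquad\int_0^T|e|\le CT^2+o(1).$$

Let $t\in I_k^1$. If $m_2=0$, then $m_1-1=(e_1-w_1)/G_{11}$. If $m_2>0$, we use (a) and
$$m_1-1=\frac{G_{22}(e_1-w_1)+G_{12}(w_2-e_2)}{\det G}.$$
In both cases (b) gives $m_1\ge1-C|e|-o(1)$. For $t\in I_k^2$ we use (b) together with $\Psi_1m_1+\Psi_2m_2\ge2\lambda_2^*(Gm)_2$. Altogether,
$$\Psi_1m_1+\Psi_2m_2\ge2\lambda_i^*F_i-C|e|-o(1)\qquad\text{on }I_k^i.$$
Now apply (10) with $(p^0,q^0,0)$ and use (25):
$$\frac{j_{\beta_k}(\bar b+\tau h)-j_{\beta_k}(\bar b)}\tau\ge T^{3/2}\lambda^*\!\cdot F-CT^2-o(1).$$

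For small $T$ there are thus $c_1,\tau_0>0$ such that the left-hand side is at least $c_1$ for all large $k$ and $ks_k\le\tau\le\tau_0$. This $\tau_0$ defines $\mathcal B_{adm}$. For large $k$, every global minimizer has the form $b_k=\bar b+\tau_kh$ with $\tau_k<ks_k\to0$. Step 1 of Theorem 3.1 shows that $j_{\beta_k}\to j_0$ pointwise. Hence $j_0(\bar b+\tau h)\ge j_0(\bar b)+c_1\tau$, which proves (i).

*Step 5: the limit multipliers.* For large $k$ the states of $b_k$ satisfy $|z_t|\le C_hks_k\le k^2s_k<\theta_k$. So $\eta_k$ vanishes where $\phi_k=1$.

For $t\in I_k^i$, the part of $\eta_k(t)$ near the other circle has $L^1$-norm at most $CC_kl_{k+1}\le C/k$, by (22). The remaining part is supported within distance $2l_k$ of $Z_i$. A radial functional in $(H^1)^*$ supported on $Z_i$ is a multiple of $\sigma_i$. Given an accumulation point $(p,q,\eta)$, we may therefore pass to a further subsequence with
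$$2\cdot1_{I_k^i}\,\eta_k\overset*\rightharpoonup-2\lambda_i(t)\sigma_i,\qquad\eta=-\lambda_1\sigma_1-\lambda_2\sigma_2,\qquad|\lambda_i|\le C.$$
These constants do not depend on $h$, because the coefficients in Lemma 2.2 converge to those of the reference state.

By (3) and (5), for large $k$,
$$0\le\langle\eta_k,q_k\rangle\le-\langle\eta_k,\Psi\rangle-\|\eta_k\|_*^2+CT.$$
Insert $\|\eta_k\|_*^2\ge-4\lambda_i\langle\eta_k,A^{-1}\sigma_i\rangle-4G_{ii}\lambda_i^2$, multiply by $2\cdot1_{I_k^i}$ and pass to the weak limit. This gives $4G_{ii}\lambda_i(\lambda_i-\lambda_i^*)\le CT$, and hence
$$\lambda_i\le\lambda_i^*+CT\qquad\text{a.e. in }(0,T).$$

On the other hand, Theorem 3.1 gives $\int_\Sigma(p+\bar b)\cdot h\ge0$, where $p=p^0+p^\lambda$. By (24) and (25),
$$\int_0^T(\lambda^*-\lambda)\cdot F\,dt\le CT^{3/2}.$$
Both entries of $F$ are positive, so the last two estimates imply $\|\lambda-\lambda^*\|_{L^1(0,T)}\le CT^{3/2}$. By (3) and (5), $q|_{Z_i}=-\Psi_i+(G\lambda)_i+O(T)$. Therefore
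$$\int_0^T\langle\eta,\varphi q\rangle\,dt=T\,\Pi+O(T^{3/2}),$$
which is negative if $T$ was chosen small enough. This proves (ii).

If a subsequence of $(q_k)$ converged in $L^1(Q)$, the last assertion of Theorem 3.1 would contradict (ii). A sequence bounded in both $L^\infty(H^1)$ and $W^{s,1}(H^{-n})$ is relatively compact in $L^1(Q)$ by [Si87]. This proves (iii). $\square$

## 4 Conclusion and perspectives

For smooth convex penalties, the limit passage proposed in [FH16] yields weak stationarity and the sign condition (6). In general it yields neither a sign condition at each time nor one for weights with a larger logarithmic gradient. Some questions remain.

- *Minimizers of the irreversible problem.* Theorem 3.4 concerns a limit of local minimizers of the penalized problems. Theorem 3.5 concerns the multipliers that penalization selects. Neither excludes that a minimizer of (CP$_0$) has a better multiplier obtained by another method.
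- *Other penalties and constraints.* We do not know whether Theorem 3.4 extends to penalties of the form $\xi(s)/\beta$ with a cubic profile. We also do not know whether the segment in Theorem 3.5 can be replaced by inactive box constraints.
- *Nondegenerate states.* In both examples $\chi_t$ and $\zeta$ vanish together on circles, and $\chi_t$ has structure on infinitely many scales. It would be useful to find verifiable conditions on the state under which the limit passage preserves C-stationarity.

## References

[Al26] A. Alphonse, Optimality conditions for risk-averse control of elliptic variational inequalities under uncertainty, arXiv:2611.40035.

[Be23] L. Betz, Strong stationarity for the control of viscous history-dependent evolutionary VIs arising in applications, arXiv:2302.14385.

[CM97] D. Cioranescu, F. Murat, A strange term coming from nowhere, in: *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997.

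[DGSZ19] J. I. Díaz, D. Gómez-Castro, T. A. Shaposhnikova, M. N. Zubova, A nonlocal memory strange term arising in the critical scale homogenisation of a diffusion equation with a dynamic boundary condition, arXiv:1905.11709.

[FH15] M. H. Farshbaf-Shaker, C. Heinemann, A phase field approach for optimal boundary control of damage processes in two-dimensional viscoelastic media, *Math. Models Methods Appl. Sci.* 25 (2015); arXiv:1502.02952.

[FH16] M. H. Farshbaf-Shaker, C. Heinemann, Necessary conditions of first-order for an optimal boundary control problem for viscous damage processes in 2D, arXiv:1606.05555.

[HW18] F. Harder, G. Wachsmuth, The limiting normal cone of a complementarity set in Sobolev spaces, *Optimization* 67 (2018).

[MW18] P. Mehlitz, G. Wachsmuth, The limiting normal cone to pointwise defined sets in Lebesgue spaces, *Set-Valued Var. Anal.* 26 (2018).

[Si87] J. Simon, Compact sets in the space $L^p(0,T;B)$, *Ann. Mat. Pura Appl.* 146 (1987), 65–96.

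[SW13] A. Schiela, D. Wachsmuth, Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints, *ESAIM Math. Model. Numer. Anal.* 47 (2013), 771–787.

[Wa16] G. Wachsmuth, Optimal control of quasistatic plasticity with linear kinematic hardening III: Optimality conditions, *Z. Anal. Anwend.* 35 (2016), 81–118.
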